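# An objective-independent single-level reformulation of mixed integer bilevel programs with a convex polynomial lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guo reformulated mixed integer bilevel programs as single-level problems. They assume that the lower-level problem is solvable and satisfies a Slater-type condition for every value of its integer variables, and their result on local minimizers also needs an inf-compactness condition. We remove these assumptions when the lower-level data are polynomials, convex in the continuous variables, and the lower-level integer variables range over a finite set $Z$. Our reformulation keeps the objective. It adds $C^\infty$ constraints that depend only on the lower level and on one sufficiently small parameter. For all semialgebraic or real-analytic upper-level data, each of its feasible points is a local (global) minimizer exactly when its projection is one of the bilevel program. The bilevel feasible region need not be locally closed. A linear example shows that this property cannot in general be obtained with analytic constraints, or extended to $C^\infty$ objectives. If the lower level is jointly convex and $Z$ is an integer box of fixed dimension, the size of the reformulation is polylogarithmic in $|Z|$.

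**Keywords:** Mixed integer bilevel program; Single-level reformulation; Local minimizer; Constraint qualification; O-minimal structure

## 1. Introduction

We study the mixed integer bilevel programming problem (MIBLPP)

$$\min_{x,y,z}\ F(x,y,z)\quad\text{s.t.}\quad x\in X(y,z),\quad (y,z)\in S(x).\tag{1}$$

The constraint $x\in X(y,z)\subseteq\Re^{n_1}$ may include integrality conditions, and $S(x)$ is the solution set of

$$\min_{y,z}\ f(x,y,z)\quad\text{s.t.}\quad g(x,y,z)\le0,\quad h(x,y,z)=0,\quad y\in\Re^{n_2},\quad z\in Z.\tag{2}$$

Here $g$ and $h$ have $p$ and $q$ components, and $Z\subset\mathbb Z^{n_3}$ is finite. We write $P_z(x)$ for problem (2) with $z$ fixed.

Li and Guo [15] assume that every $P_z(x)$ is convex and solvable. They use the Karush–Kuhn–Tucker (KKT) systems of these problems to obtain a mixed integer mathematical program with complementarity constraints (MIMPCC). Global minimizers then correspond under the generalized Slater constraint qualification. Their correspondence of local minimizers needs the full Slater constraint qualification and restricted inf-compactness. Even under these conditions, an individual local minimizer of the MIMPCC may be spurious, as Dempe and Dutta [8] found for continuous problems.

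Solvability has been relaxed in work on global minimizers. For linear problems, Zeng and An [24] penalize lower-level infeasibility, and Yue et al. [23] use logical implications. Merkert et al. [16] give an exact method for nonlinear problems in which no continuous upper-level variable enters the lower-level constraints.

For local minimizers, Benko and Mehlitz [5] treat general auxiliary variables under an inner semicompactness condition. Levin et al. [14] show that a parametrization creates no spurious local minimizer for any continuous objective exactly when it is an open map. These tools do not cover the general MIBLPP. Its feasible region can fail to be closed [13], and even to be locally closed (Example 2). In the latter case it is not the image of any closed subset of a Euclidean space under a continuous open map.

We show that an exact correspondence is nevertheless possible.

* Let $f,g,h$ be polynomials, with $f,g$ convex and $h$ affine in $y$. We construct a single-level problem, with one sufficiently small parameter, that has the same local and global minimizers as (1). The correspondence holds at every feasible choice of the auxiliary variables. It needs no solvability, constraint qualification or compactness. One system of added constraints serves all semialgebraic or analytic upper levels (Theorems 1 and 2).
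* The same conclusion holds for $C^2$ semialgebraic lower-level data, and more generally for $C^2$ tame data, under only the assumptions that [15] uses for *global* minimizers.
* If the polynomial lower level is jointly convex and $Z$ is a box, the underlying optimality certificate needs $2^{n_3}$ lower-level blocks instead of $|Z|$, together with a system in binary variables (Proposition 5).
* Analytic constraints cannot achieve this correspondence in general, and no closed objective-independent reformulation achieves it for all $C^\infty$ objectives (Theorem 3).

The main idea is to let the reformulation jump to a distant lower-level certificate, provided that it exhibits a small near-critical value of a residual function. A dimension argument shows that at most $n_1+1$ such jumps can be nested. This argument is why we need tame data, whereas [15] allows arbitrary continuously differentiable data.

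Section 2 develops the tools. Section 3 contains the reformulation, the main theorems and the negative results. Section 4 gives concluding remarks.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B(u,\rho)$ is a closed ball, and $\nabla\phi$ is the transposed Jacobian. Throughout,

$$e(\tau):=\exp(-\tau^{-3})\quad(\tau>0),\qquad e(\tau):=0\quad(\tau\le0).$$

This function is $C^\infty$, each of its derivatives is bounded, and $e(\tau)<\tau$ on $(0,1)$.

## 2. Preliminaries and preliminary results

Fix a polynomially bounded o-minimal structure on the real field, and call its definable sets and functions *tame* [10]. The reader may take tame to mean semialgebraic. Another choice is globally subanalytic, which includes the semialgebraic case and the restrictions of analytic functions to closed balls.

Sets defined from tame sets by first-order formulas are tame. We use cell decomposition, dimension, tame choice and curve selection as in [10], along with two facts.

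* **(T1)** For a tame family of functions of one variable, the domains split into a uniformly bounded number of points and open intervals, on each of which the function is $C^1$ and monotone. The division points form a tame family [10].
* **(T2)** For a tame function $\beta:P\times(0,\tau_0)\to(0,\infty)$ there is a finite set $\Gamma\subset\Re$ such that, for each $\rho\in P$ and some $\gamma\in\Gamma$, the ratio $\beta(\rho,\tau)/\tau^\gamma$ has a finite positive limit as $\tau\downarrow0$ [17].

The first lemma is an elementary relative of the valuation inequality of Wilkie [21].

**Lemma 1.** *Let $Y\subset\Re^l$ be tame with empty interior. There are $\delta_0\in(0,1)$ and $L\ge1$ such that no $b\in Y$ satisfies*

$$0<b_1<\delta_0,\qquad 0<b_{k+1}<b_k^L\quad(1\le k<l).\tag{3}$$

**Proof.** If $l=1$, then $Y$ is finite. Let $l>1$. By cell decomposition, there is a closed tame set $Y'\subset\Re^{l-1}$ with empty interior, outside which the fibers of $Y$ are finite and the positive function

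$$\beta(b'):=\min\big(\{1\}\cup\{r>0:(b',r)\in Y\}\big)$$

is continuous. Let $\delta',L'$ be the constants that induction gives for $Y'$. For small $\tau>0$, the set

$$Q_\tau:=\{b'\ge0:\ b_1\le\delta'/2,\ \ b_{k+1}\le b_k^{L'+1}\ (k<l-1),\ \ b_{l-1}\ge\tau\}$$

is nonempty, compact and disjoint from $Y'$. By (T2), there are $L''$ and $\tau_0$ with $\min_{Q_\tau}\beta\ge\tau^{L''}$ for $\tau<\tau_0$.

Put $L:=\max\{L'+1,L''\}$ and $\delta_0:=\min\{\delta'/2,\tau_0\}$. If $b=(b',b_l)$ satisfies (3), then $b'\in Q_{b_{l-1}}$. Hence $0<b_l<\beta(b')$ and $b\notin Y$. □

In the next definition and two propositions, $R:\Re^n\times\Re^m\to[0,\infty)$ is a tame function of $(\theta,u)$ such that $R$ and $\nabla_uR$ are continuous.

**Definition 1.** Let $\delta\in(0,1)$. A *$\delta$-chain of length $j$ at $\theta$* is a list $(v_k,\varepsilon_k)_{k=1}^j$ such that, with $r_0:=\delta$ and $r_k:=R(\theta,v_k)$,

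$$0<\varepsilon_k<r_{k-1},\qquad \varepsilon_k\|v_k\|<1,\qquad \varepsilon_k\|\nabla_uR(\theta,v_k)\|<r_k<e(\varepsilon_k)\qquad(1\le k\le j).\tag{4}$$

The following bound is the key to the paper. The first step of its proof follows the idea of Yomdin's estimates for near-critical values [22].

**Proposition 1.** *There is $\bar\delta\in(0,1)$, depending only on $R$, such that for $0<\delta\le\bar\delta$ every $\delta$-chain at every $\theta\in\Re^n$ has length at most $n$.*

**Proof.** For $\varepsilon>0$, let

$$W(\theta,\varepsilon):=\{R(\theta,v):\ \varepsilon\|v\|<1,\ \ \varepsilon\|\nabla_uR(\theta,v)\|<R(\theta,v)\}\subset(0,\infty).$$

*Step 1: there is $N$ such that $\log(r''/r')\le N/\varepsilon^2$ whenever $[r',r'']\subseteq W(\theta,\varepsilon)$.*

For $r\in W(\theta,\varepsilon)$, choose a corresponding point $v(r)$, tamely in $(\theta,\varepsilon,r)$. By (T1), $W(\theta,\varepsilon)$ splits into at most $N_0$ points and intervals on which all coordinates of $v$ are $C^1$ and monotone. The number $N_0$ does not depend on $(\theta,\varepsilon)$.

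On each interval, the curve $v$ has length at most $2m/\varepsilon$. Differentiating $R(\theta,v(r))=r$ gives $1/r\le\|v'(r)\|/\varepsilon$. Integration proves the claim with $N=2mN_0$.

*Step 2: there is a tame family of finite sets $B(\theta)\subset(0,\infty)$ such that, for $0<\varepsilon<1$ and $r\in W(\theta,\varepsilon)$, some $b\in B(\theta)$ satisfies $|\log(b/r)|\le N/\varepsilon^2$.*

Define

$$\mu_\theta(r):=\sup\big(\{0\}\cup\{\varepsilon\in(0,1]:r\in W(\theta,\varepsilon)\}\big)\qquad(r>0).$$

For $0<\varepsilon<1$, we have $r\in W(\theta,\varepsilon)$ if and only if $\varepsilon<\mu_\theta(r)$. Let $B(\theta)$ be the set of division points of $\mu_\theta$ from (T1). It does not depend on $\varepsilon$.

If $r\in B(\theta)$, take $b=r$. Otherwise, move from $r$ towards an end $b$ of its interval, in a direction in which $\mu_\theta$ does not decrease. All points passed lie in $W(\theta,\varepsilon)$. By Step 1, $b$ is neither $0$ nor $\infty$, and it satisfies the required estimate.

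*Step 3.* The set $Y:=\bigcup_{\theta\in\Re^n}B(\theta)^{n+1}\subset\Re^{n+1}$ is tame of dimension at most $n$. Take $\delta_0$ and $L$ from Lemma 1.

Suppose that a $\delta$-chain of length $n+1$ exists at $\theta$, where $\delta\le1/(2N)$. By (4), all $\varepsilon_k$ and $r_k$ with $k\ge1$ are below $\delta$, and

$$N/\varepsilon_k^2\le\tfrac12\varepsilon_k^{-3}<\tfrac12\log(1/r_k).$$

Step 2 therefore gives $b_k\in B(\theta)$ with $r_k^{3/2}\le b_k\le r_k^{1/2}$. If $\delta$ is small in terms of $\delta_0$ and $L$, then $b_1<\delta_0$. Since $\varepsilon_{k+1}<r_k<\delta$, we then also have

$$b_{k+1}\le\exp\big(-\tfrac12r_k^{-3}\big)<r_k^{3L/2}\le b_k^L\qquad(1\le k\le n).$$

This contradicts Lemma 1. □

The next result supplies a new link of a chain whenever a zero of $R$ cannot be continued along a curve. Its proof uses a penalization argument in the style of Ekeland's variational principle.

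**Proposition 2.** *Let $\theta(\tau)$, $\tau\in[0,1)$, be a continuous tame curve, and let $R(\theta(0),\bar u)=0$. Suppose that, for some $\kappa>0$, the function $R(\theta(\tau),\cdot)$ is positive on $\mathcal B(\bar u,\kappa)$ for all small $\tau>0$. Then there are constants $C,N$ and points $v(\tau)\in\mathcal B(\bar u,\kappa)$ such that, for small $\tau>0$, the value $r(\tau):=R(\theta(\tau),v(\tau))$ satisfies*

$$\tau^N\le r(\tau)\le R(\theta(\tau),\bar u),\qquad\|\nabla_uR(\theta(\tau),v(\tau))\|\le C\,r(\tau).$$

**Proof.** For $0<\rho\le\kappa$, let $\beta(\rho,\tau)>0$ be the minimum of $R(\theta(\tau),\cdot)$ on $\mathcal B(\bar u,\rho)$. By (T2), two radii $\rho_1<\rho_2$ have the same exponent. Thus there is $C_1>1$ with $\beta(\rho_1,\tau)\le C_1\beta(\rho_2,\tau)$ for small $\tau$.

Choose $C_2$ with $C_2(\rho_2-\rho_1)^2>\log C_1$. Let $v(\tau)$ minimize the $C^1$ function

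$$\log R(\theta(\tau),v)+C_2\operatorname{dist}(v,\mathcal B(\bar u,\rho_1))^2$$

over $\mathcal B(\bar u,\rho_2)$. The minimum is at most $\log\beta(\rho_1,\tau)$, while all values on the boundary sphere are larger. So $v(\tau)$ is an interior point, and stationarity gives the gradient bound with $C=2C_2\kappa$. Moreover,

$$\beta(\kappa,\tau)\le r(\tau)\le\beta(\rho_1,\tau)\le R(\theta(\tau),\bar u),$$

and (T2) bounds $\beta(\kappa,\tau)$ below by a power of $\tau$. □

We next need optimality conditions that hold without a constraint qualification. The following proposition is a form of classical facial reduction [4,7], written as one system in the manner of Ramana [18]. We include a proof, which uses three known facts.

* A convex polynomial that is bounded below on a nonempty set given by finitely many convex polynomial inequalities attains its infimum there [3].
* A minimizer of a convex program has KKT multipliers if some feasible point satisfies all nonaffine constraints strictly [19, Theorems 28.2 and 28.3].
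* A finite convex function that is constant on a line is constant on every parallel line [19, Corollary 8.6.1].

Let $\phi_0$ and the components of $\phi=(\phi_1,\dots,\phi_l)$ be convex polynomials on $\Re^d$. Define the positive semidefinite matrices $H_i:=\int_{[0,1]^d}\nabla^2\phi_i$.

**Proposition 3.** *The system $\phi_0(y)<0$, $\phi(y)\le0$ has no solution if and only if there are $\eta,\mu^0,\dots,\mu^d\in\Re^d$, $\lambda^0,\dots,\lambda^d\in\Re^l_+$ and $\alpha\in[0,1]$ such that, with $A_k:=\sum_{j<k}\sum_{i=1}^l\lambda_i^jH_i$,*

$$\begin{aligned}
\nabla\phi(\eta)\lambda^k+A_k\mu^k&=0,&\quad\phi(\eta)^T\lambda^k&\ge0\qquad(0\le k<d),\\
\alpha\nabla\phi_0(\eta)+\nabla\phi(\eta)\lambda^d+A_d\mu^d&=0,&\quad\alpha\phi_0(\eta)+\phi(\eta)^T\lambda^d&\ge1-\alpha.
\end{aligned}\tag{5}$$

**Proof.** Let $\mathcal C:=\{y:\phi(y)\le0\}$. Suppose that (5) holds and $y\in\mathcal C$. We show by induction that $A_k(y-\eta)=0$, starting from $A_0=0$.

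Assume this for some $k<d$, and put $\psi:=\phi^T\lambda^k$. Then $\nabla\psi(\eta)^T(y-\eta)=0$ and $\psi(\eta)\ge0\ge\psi(y)$. By convexity, $\psi$ vanishes on the segment $[\eta,y]$. Being a polynomial, it vanishes on the affine hull of that segment. So $\psi$ is constant in the direction $y-\eta$, and $\nabla^2\psi\,(y-\eta)\equiv0$. Integration gives $A_{k+1}(y-\eta)=0$.

The last line of (5) and convexity now give

$$\alpha\phi_0(y)\ge\alpha\phi_0(y)+\phi(y)^T\lambda^d\ge1-\alpha.$$

This forces $\alpha>0$ and $\phi_0(y)\ge0$.

Conversely, suppose that the system has no solution. If $\mathcal C=\emptyset$, the problem $\min\{\gamma:\phi_i(y)\le\gamma,\ 1\le i\le l\}$ attains a positive minimum at some $\eta$. A multiple $\lambda^d$ of its KKT multiplier satisfies (5), with $\alpha$ and all other multipliers equal to zero.

If $\mathcal C\ne\emptyset$, let $\eta$ minimize $\phi_0$ on $\mathcal C$ and put $\alpha=1$. Suppose that the first line of (5) has been satisfied for all indices below $k$. By the induction above, $\mathcal C\subseteq\eta+\ker A_k$. Let

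$$J:=\{i:\ker A_k\not\subseteq\ker H_i\}.$$

For $i\notin J$ and $\xi\in\ker A_k$, the nonnegative polynomial $\xi^T\nabla^2\phi_i\,\xi$ has integral zero over the cube, so it vanishes identically. Hence $\phi_i$ is affine on $\eta+\ker A_k$. There are two cases.

* Some point of $\mathcal C$ has $\phi_i<0$ for all $i\in J$. The KKT conditions on $\eta+\ker A_k$ then give the last line of (5), because $(\ker A_k)^\perp$ is the range of $A_k$. We set the unused multipliers to zero and stop.
* Otherwise, $(\eta,0)$ minimizes $\gamma$ subject to $y\in\eta+\ker A_k$, $\phi_i(y)\le\gamma$ for $i\in J$, and $\phi_i(y)\le0$ for $i\notin J$. The KKT conditions give the first line of (5) for the index $k$, with $\sum_{i\in J}\lambda_i^k=1$. Therefore $\ker A_{k+1}\subsetneq\ker A_k$.

The second case occurs at most $d$ times, since $\ker A_k=\{0\}$ implies $J=\emptyset$. □

The last preliminary result uses Doignon's theorem [9]: if finitely many convex sets in $\Re^\nu$ have no common integer point, then some $2^\nu$ or fewer of them have none. Its use in optimality certificates goes back to [1,2].

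**Proposition 4.** *Let $Z=\{0,\dots,U\}^\nu$ with $U\ge2$, and let $K\subset\Re^\nu$ be convex and disjoint from $Z$. There are half-spaces $D_i$ and polyhedra $\Pi_i$, $1\le i\le2^\nu$, such that*

$$Z\subseteq\bigcup_iD_i,\qquad Z\cap D_i\subseteq\Pi_i\quad\text{for all }i,\tag{6}$$

*and $\Pi_i\cap K=\emptyset$ for all $i$. Each $\Pi_i$ is given by $\nu$ inequalities, and trivial inequalities are allowed throughout. All coefficients are integers whose bit length is bounded by a fixed polynomial in $\nu$ and $\log U$.*

**Proof.** For each $z\in Z$ there is a convex set $T_z\supseteq K$ that omits $z$ and has a convex complement [11]. Apply Doignon's theorem to the sets $T_z\cap[0,U]^\nu$. It gives $2^\nu$ points $z_i$, with repetitions allowed, such that the nonempty sets $Z_i:=Z\setminus T_{z_i}$ cover $Z$.

The polytope $\operatorname{conv}Z_i$ is disjoint from both $K$ and $\operatorname{conv}(Z\setminus Z_i)$. Hence some half-space $D_i$ has $Z\cap D_i=Z_i$. By the standard size bounds for linear systems [20, Chapter 10], both $D_i$ and a finite inequality description of $\operatorname{conv}Z_i$ can be chosen with coefficients of the stated size.

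Apply Helly's theorem to $K$ and the half-spaces of this description. These half-spaces have a common point, so at most $\nu$ of them define a polyhedron $\Pi_i$ disjoint from $K$. □

## 3. Single-level reformulation

Write $w=(x,y,z)$. Let $\Omega$ be the set of all $w$ that satisfy $x\in X(y,z)$ and the constraints of (2). Let $V(x)\in[-\infty,\infty]$ be the infimum in (2). The feasible region of (1) is

$$G=\{w\in\Omega:\ f(w)\le V(x)\}.$$

The following assumptions are in force through Corollary 1.

**Assumption 1.** The functions $f,g,h$ are tame and continuous. For each $x$ and each $z\in Z$, the functions $f$ and $g$ are convex in $y$, and $h$ is affine in $y$.

**Assumption 2.** The intersection of $\Omega$ with any closed ball is tame, and so is the restriction of $F$ to any closed ball.

The approach of [15] expresses the inequality $t\le V(x)$ by requiring, for each $\zeta\in Z$, that

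$$(\eta^\zeta,\lambda^\zeta,\mu^\zeta)\ \text{satisfies the KKT conditions of }P_\zeta(x),\qquad t\le f(x,\eta^\zeta,\zeta).\tag{7}$$

Two examples show what a better reformulation has to overcome.

**Example 1** (cf. [8]). Let $Z$ be a singleton, let $F=x$, and let the lower level be $\min\{y:y\ge x,\ y\ge-x\}$. Slater's condition and inf-compactness hold. Near the origin with multiplier $\lambda=(1,0)$, system (7) forces $\eta=x\ge0$. This point is therefore a local minimizer of the MIMPCC, although the bilevel problem has none. To reach $x<0$, the multiplier must jump.

**Example 2.** Let $X=[0,1]^2$, and let the lower level be

$$\min\ y\quad\text{s.t.}\quad x_1+z\le1,\quad y\ge-z,\quad y\ge-x_2,\quad z\in\{0,1\}.$$

Problem $P_0(x)$ has value $0$. Problem $P_1(x)$ has value $-x_2$ if $x_1=0$ and is infeasible otherwise. Hence

$$G\cap\{z=0\}=\{(x,0,0):\ x\in[0,1]^2,\ \ x_1>0\text{ or }x=0\}.\tag{8}$$

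System (7) loses every point with $x_1>0$. Moreover, $G$ is not locally closed at the origin.

We first replace (7) by a more flexible notion. Put $n:=n_1+1$ and $\theta(w):=(x,f(w))\in\Re^n$.

**Definition 2.** A *certificate function* is a tame function $R:\Re^n\times\Re^m\to[0,\infty)$, with $R$ and $\nabla_uR$ continuous, such that

$$G=\{w\in\Omega:\ R(\theta(w),u)=0\text{ for some }u\in\Re^m\}.$$

The *residual* of a finite system is the sum of the squared violations of its equations and inequalities. If the system is polynomial, we first turn its inequalities into equations with squared slack variables, so that the residual is a polynomial.

**Proposition 5.** *A certificate function can be constructed from the lower-level data in each of the following cases.*

**(A)** *The functions $f,g,h$ are $C^2$. For every $x$ occurring in $\Omega$ and every $z\in Z$, problem $P_z(x)$ is solvable and has a feasible point with $g<0$. Here $m=|Z|(n_2+p+q)$.*

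**(B)** *The functions $f,g,h$ are polynomials. Here $R$ is a polynomial and $m=O(|Z|\,n_2(n_2+p+q))$.*

**(C)** *The functions $f,g,h$ are polynomials, $f,g$ are convex and $h$ is affine in $(y,z)$, and $Z=\{0,\dots,U\}^{n_3}$ with $U\ge2$. Here $R$ is a polynomial and, with $d=n_2+n_3$,*

$$m=O\big(2^{n_3}d(d+p+q)\big)+(2n_3)^{O(n_3)}(\log U)^{O(1)}.$$

**Proof.** In each case we give a system that is solvable exactly when $t\le V(x)$, and we let $R$ be its residual.

(A) Use (7).

(B) For each $\zeta\in Z$, use (5) with $\phi_0=f(x,\cdot,\zeta)-t$ and $\phi=(g,h,-h)(x,\cdot,\zeta)$. The matrices $H_i$ are polynomial in $x$, so this is a polynomial system. Proposition 3 gives the equivalence.

(C) We have $t\le V(x)$ exactly when $Z$ is disjoint from the convex set

$$K:=\{\zeta\in\Re^{n_3}:\ f(x,\eta,\zeta)<t,\ g(x,\eta,\zeta)\le0,\ h(x,\eta,\zeta)=0\text{ for some }\eta\}.$$

By Proposition 4, this holds exactly when there are $D_i,\Pi_i$ of the stated size that satisfy (6) and $\Pi_i\cap K=\emptyset$. Introduce the bits of their coefficients as variables, subject to $b^2=b$.

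Each condition $\Pi_i\cap K=\emptyset$ is expressed by one system (5) in dimension $d$, with the inequalities of $\Pi_i$ appended to $\phi$.

Condition (6) says that $1+n_32^{n_3}$ integer linear systems in $n_3$ variables are infeasible. Kannan's algorithm [12] decides each of them in $n_3^{O(n_3)}$ times a polynomial in its encoding length. The standard simulation of algorithms by circuits therefore gives a NAND circuit of size $(2n_3)^{O(n_3)}(\log U)^{O(1)}$ that checks (6). Add an equation $b=1-b'b''$ for each gate, and set the output to $1$. □

Case (A) consists of the global assumptions of [15], applied to tame $C^2$ data. In cases (B) and (C), a problem $P_z(x)$ may be infeasible or unbounded, or may have no multipliers.

We now state the reformulation. Fix a certificate function $R$ and a number $\delta\in(0,1)$, and abbreviate $\theta=\theta(w)$. The auxiliary variables are

$$s\in\Re,\qquad\sigma,\varepsilon\in\Re^n,\qquad a_0,\dots,a_{n-1}\in\Re^n,\qquad\hat u_0,\dots,\hat u_n,\ \hat v_1,\dots,\hat v_n\in\Re^m.$$

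Put $\sigma_0:=1$, $a_n:=\theta$, $u_0:=\hat u_0$ and $r_0:=\delta$. For $k\ge1$ with $\sigma_k>0$, write

$$u_k:=\hat u_k/\sigma_k,\qquad v_k:=\hat v_k/\sigma_k,\qquad r_k:=R(\theta,v_k),$$

$$c_k:=\Big(\varepsilon_k,\ \ r_{k-1}-\varepsilon_k,\ \ 1-\varepsilon_k^2\|v_k\|^2,\ \ r_k^2-\varepsilon_k^2\|\nabla_uR(\theta,v_k)\|^2,\ \ e(\varepsilon_k)-r_k\Big).$$

Thus $c_k>0$ is condition (4) for the index $k$. The single-level problem SLP($\delta$) is

$$\begin{aligned}
\min\quad&F(w)\\
\text{s.t.}\quad&w\in\Omega,\quad s\ge1,\quad\varepsilon\ge0,\quad1\ge\sigma_1\ge\dots\ge\sigma_n\ge0,\\
&\|\hat u_k\|^2+\|\hat v_k\|^2\le s\sigma_k&&(1\le k\le n),&&\text{(9a)}\\
&e\big(\|\theta-a_{k-1}\|^2+e(\varepsilon_k)\big)\le s\sigma_k&&(1\le k\le n),&&\text{(9b)}\\
&R(a_k,u_k)\le0\quad\text{if }\sigma_k>0&&(0\le k\le n),&&\text{(9c)}\\
&\sigma_k\le s\,c_{k,i}\quad\text{if }\sigma_k>0&&(1\le k\le n,\ 1\le i\le5).&&\text{(9d)}
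\end{aligned}$$

It has $(2n+1)m+(n+1)^2$ auxiliary variables and $O(n)$ added constraints.

The conditional constraints are ordinary inequalities. A constraint "$\chi\le0$ if $\sigma_k>0$" can be written as $\sigma_k\arctan\chi\le0$, and the left side extends continuously by $0$ to $\sigma_k=0$. The feasible region is therefore closed whenever $\Omega$ is closed.

In cases (B) and (C), for $k\ge1$ we instead multiply $\chi$ by a sufficiently high power of $\sigma_{k-1}\sigma_k$. The result is a polynomial in the variables and in $e(\varepsilon_k)$, and it vanishes when $\sigma_k=0$. All added constraints are then $C^\infty$.

The *depth* of a feasible point is the largest $j$ with $\sigma_j>0$. At a point of depth $j$, constraints (9a) and (9b) give

$$\hat u_k=\hat v_k=0,\quad\varepsilon_k=0\quad(k>j),\qquad a_k=\theta\quad(k\ge j).\tag{10}$$

By (9d), the list $(v_k,\varepsilon_k)_{k=1}^j$ is a $\delta$-chain at $\theta$. One may read $u_j$ as the current certificate, and $(a_k,u_k)$ for $k<j$ as the certificates left behind at earlier jumps.

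We write $(w,\omega)$ for a point of SLP($\delta$), where $\omega$ collects the auxiliary variables.

**Theorem 1.** *Let $R$ be a certificate function and let $\delta\in(0,1)$. The feasible region of SLP($\delta$) projects onto $G$. A feasible point $(\bar w,\bar\omega)$ is a global minimizer of SLP($\delta$) if and only if $\bar w$ is a global minimizer of the MIBLPP.*

**Proof.** At a feasible point of depth $j$, (9c) and (10) give $R(\theta(w),u_j)=0$, so $w\in G$.

Conversely, let $w\in G$ and $R(\theta(w),u)=0$. Take $\hat u_0=u$, $s=1$ and $a_k=\theta(w)$ for all $k$, and set the other auxiliary variables to zero. This point is feasible.

The last assertion follows because the two problems have the same objective. □

We come to the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R$ be a certificate function. Let $0<\delta\le\bar\delta$, where $\bar\delta$ is the constant of Proposition 1. Then an arbitrary feasible point $(\bar w,\bar\omega)$ of SLP($\delta$) is a local minimizer if and only if $\bar w$ is a local minimizer of the MIBLPP.*

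**Proof.** If $\bar w$ is a local minimizer, then so is $(\bar w,\bar\omega)$, because nearby feasible points project to nearby points of $G$.

Suppose that $\bar w$ is not a local minimizer. Then $\bar w$ lies in the closure of the tame set

$$\{w\in G\cap\mathcal B(\bar w,1):F(w)<F(\bar w)\}.$$

Curve selection gives a continuous tame curve $w(\tau)$, with $w(0)=\bar w$, that lies in this set for $\tau>0$. It suffices to find $\omega(\tau)\to\bar\omega$ such that $(w(\tau),\omega(\tau))$ is feasible for small $\tau>0$.

Let $j$ be the depth of $(\bar w,\bar\omega)$. Let $\bar u$ and $\bar s$ be the values of $u_j$ and $s$ at this point, and put $\theta(\tau):=\theta(w(\tau))$. Then $R(\theta(0),\bar u)=0$. Auxiliary variables that are not mentioned below keep their values.

We first deal with (9a), (9b) and (9d) for $k\le j$. At the given point, $\sigma_k>0$ and $c_k>0$ for these $k$. Locally, each of these constraints therefore says that $s$ is at least a continuous function of the other variables. Once the other variables have been chosen to converge, let $s(\tau)$ be the maximum of $\bar s$ and these functions. The constraints then hold, and $s(\tau)\to\bar s$.

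Since $w(\tau)\in G$, the closed set

$$\mathcal U(\tau):=\{u:R(\theta(\tau),u)=0\}$$

is nonempty. The tame function $\operatorname{dist}(\bar u,\mathcal U(\tau))$ has a limit in $[0,\infty]$ as $\tau\downarrow0$.

*Case 1: the limit is zero.* Choose $u(\tau)\in\mathcal U(\tau)$ with $u(\tau)\to\bar u$. Put $\hat u_j:=\sigma_ju(\tau)$, and put $a_k:=\theta(\tau)$ for $k\ge j$. Then (9c) holds. For $k>j$, both sides of (9a) and (9b) vanish. This gives the required points.

*Case 2: the limit is positive or infinite.* Proposition 2 applies and gives $v(\tau)$, $r(\tau)$, $C$ and $N$, with $r(\tau)\to0$. Choose $u(\tau)\in\mathcal U(\tau)$ tamely. By (T2), we may increase $N$ so that $N\ge1$ and $\|u(\tau)\|\le\tau^{-N}$ for small $\tau$. Define $\varepsilon(\tau)>0$ by

$$e(\varepsilon(\tau))=2r(\tau).$$

Then $\varepsilon(\tau)\to0$ and $\varepsilon(\tau)>r(\tau)\ge\tau^N$.

Form the vector $c_{j+1}$ at $\theta(\tau)$ from the pair $(v(\tau),\varepsilon(\tau))$. Its first and fifth components are at least $\tau^N$. Its second and third components have positive limits. Its fourth component is at least

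$$r(\tau)^2\big(1-C^2\varepsilon(\tau)^2\big)\ge\tau^{2N}/2.$$

Hence, for small $\tau$,

$$c_{j+1,i}\ge\tau^{3N}\qquad(1\le i\le5).\tag{11}$$

The inequalities (4) are strict, so the old chain remains a $\delta$-chain at $\theta(\tau)$. By (11), the new pair extends it to length $j+1$. Proposition 1 now shows that $j+1\le n$, so SLP($\delta$) has an unused level.

Keep $a_j=\theta(0)$, put $a_k:=\theta(\tau)$ for $k>j$, and set

$$\sigma_{j+1}:=\tau^{3N},\qquad\varepsilon_{j+1}:=\varepsilon(\tau),\qquad\hat u_{j+1}:=\tau^{3N}u(\tau),\qquad\hat v_{j+1}:=\tau^{3N}v(\tau).$$

These four quantities tend to zero, which is their value at $\bar\omega$ by (10). We check the remaining constraints for small $\tau$, using $s(\tau)\ge1$.

* The $\sigma_k$ are ordered, because $\sigma_j>0$ is fixed.
* Constraint (9c) holds for $k\le j$ because $(a_k,u_k)$ is unchanged. It holds for $k=j+1$ because $u(\tau)\in\mathcal U(\tau)$.
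* Constraint (9d) for $k=j+1$ follows from (11).
* Constraint (9a) for $k=j+1$ holds because $\tau^{3N}(\|u(\tau)\|^2+\|v(\tau)\|^2)\to0$.
* In (9b) for $k=j+1$, the argument of the outer $e$ is at most $\|\theta(\tau)-\theta(0)\|^2+2R(\theta(\tau),\bar u)$. This tame function tends to zero, so by (T2) it is at most $\tau^\gamma$ for some $\gamma>0$. The left side of (9b) is then at most $\exp(-\tau^{-3\gamma})\le\tau^{3N}$.
* For $k>j+1$, both sides of (9a) and (9b) vanish.

In both cases, feasible points with a smaller objective value converge to $(\bar w,\bar\omega)$. So this point is not a local minimizer. □

**Corollary 1.** *Let $Z$ be finite, and let $f,g,h$ be polynomials, with $f,g$ convex and $h$ affine in $y$. Take $R$ from Proposition 5(B), or from 5(C) when that case applies. There is $\bar\delta>0$, depending only on the lower level, with the following property.*

*Let $0<\delta\le\bar\delta$, and let $F$ be semialgebraic or real-analytic. Let the upper-level constraints consist of integrality conditions and finitely many semialgebraic or real-analytic equations and inequalities. Then the feasible region of SLP($\delta$) projects onto $G$. Each of its points is a local (global) minimizer if and only if its projection is a local (global) minimizer of the MIBLPP.*

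**Proof.** Assumptions 1 and 2 hold in the globally subanalytic structure. Apply Theorems 1 and 2, and recall that $\bar\delta$ depends only on $R$. □

We finally show that a nonanalytic constraint and a restriction on $F$ are both unavoidable, even for a linear lower level with one binary variable. Part (ii) is in the spirit of the openness criterion of [14].

**Theorem 3.** *Let $G$ be the feasible region in Example 2, and let $M\subset\Re^4\times\Re^l$ be any closed set that projects onto $G$.*

(i) *Let $(0,\bar\omega)\in M$. Suppose that near this point $M$ is described by finitely many analytic equations and inequalities, possibly with integrality and analytic complementarity conditions. Then, for some integer $N\ge1$, the point $(0,\bar\omega)$ is a local minimizer of $F=x_1-x_2^N$ on $M$.*

(ii) *There is a $C^\infty$ function $F(w)$ such that every point of $M$ over the origin is a local minimizer of $F$ on $M$.*

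*In both cases, the origin is not a local minimizer of $F$ on $G$.*

**Proof.** Both objectives will have the form $x_1-\psi(x_2)$, where $\psi$ is continuous, $\psi(0)=0$ and $\psi>0$ on $(0,1]$. By (8), the points $x=(\psi(\tau)/2,\tau)$ with $y=z=0$ prove the last assertion.

(i) The intersection of $M$ with a small closed ball around $(0,\bar\omega)$ is compact and semianalytic. On it we have $z=0$, so $x_1=0$ implies $x_2=0$. The Łojasiewicz inequality [6, Theorem 6.4] gives $x_2^L\le Cx_1$ on this set, for some $C>0$ and some integer $L\ge1$. Thus, near $(0,\bar\omega)$,

$$x_1-x_2^{L+1}\ge x_1(1-Cx_2)\ge0.$$

(ii) For $j\ge1$, define

$$\beta_j:=\min\big(\{1\}\cup\{x_1:\ (w,\omega)\in M\cap\mathcal B(0,j),\ z=0,\ x_2\ge1/(j+1)\}\big).$$

By compactness and (8), these numbers are positive. They are also nonincreasing. Put

$$\psi(\tau):=\sum_{i\ge1}2^{-i}\beta_i\,e\Big(\tau-\frac1{i+1}\Big).$$

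This function is $C^\infty$, vanishes at $0$ and is positive for $\tau>0$. It satisfies $\psi(\tau)\le\beta_i$ for $\tau\le1/i$.

Consider a point of $M\cap\mathcal B(0,j)$ with $z=0$ and $0<x_2\le1/j$. Choose $i\ge j$ with $1/(i+1)\le x_2\le1/i$. Then $x_1\ge\beta_i\ge\psi(x_2)$, so $F:=x_1-\psi(x_2)\ge0$. This inequality also holds when $x_2=0$. Every point of $M$ over the origin lies in the interior of some $\mathcal B(0,j)$, and is therefore a local minimizer. □

**Remark 1.** The finiteness of $Z$ cannot simply be dropped either. Consider the lower level

$$\min\{y:\ y\ge-1,\ \ y\ge-z_1,\ \ xz_1=z_2,\ \ z_1\ge0,\ \ z\in\mathbb Z^2\}.$$

The point $(y,z)=(0,0)$ is optimal exactly when $x$ is irrational. The projection of a closed set is a countable union of compact sets. By Baire's theorem, the irrationals are not such a union. Hence no closed set projects onto $G$.

## 4. Conclusions

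For polynomial lower levels that are convex in the continuous variables and have finitely many integer choices, the solvability, Slater and inf-compactness assumptions of [15] can be removed. For sufficiently small $\delta$, problem SLP($\delta$) reproduces the local and global minimizers at every feasible choice of its auxiliary variables, for all semialgebraic or analytic upper levels. If the lower level is jointly convex and $Z$ is a box of fixed dimension, its size is polylogarithmic in $|Z|$.

These results concern minimizers only. Problem SLP($\delta$) is degenerate, and we make no claim about its stationary points or its numerical behavior. We have not estimated $\bar\delta$, which plays a role similar to an exact penalty threshold. Proposition 2 relies on polynomial boundedness, so lower-level data involving the unrestricted exponential function remain open.
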